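# Backward-Stable Private Estimation of the Network Principal Component

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge-private estimators of the principal component (PC) $v$ of a graph need a large eigen-gap, and they scale the noise at every vertex to the largest entry of $v$. We ask whether one can instead release the *exact* PC of a nearby network, whatever the input graph. We show that this is possible under pure $\epsilon$-edge differential privacy, in polynomial time and without a trusted curator. The released vector is the Perron vector of a matrix obtained, up to a small correction, by letting each vertex ignore $O(\epsilon^{-1}\log^5 n)$ of its neighbours.

We then prove that this vector is within $\tilde O\big(H_1/(\epsilon(\lambda_1-\lambda_2))\big)$ of $v$, where $H_1^2=\sum_i\max_{j\sim i}v_j^2$. The best earlier bound has $\sqrt n\,\|v\|_\infty$ in place of $H_1$, and it can be vacuous on graphs where our error is $\tilde O(n^{-1/4}/\epsilon)$. Finally, we prove an instance-wise lower bound over edge deletions. It matches our guarantee up to a polynomial in $\log n$ and $\lambda_1/(\lambda_1-\lambda_2)$.

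## 1 Introduction

**Background:** The leading eigenvector $v$ of the adjacency matrix assigns a centrality score to each vertex. Its largest entries are used to select influential vertices, and they solve the rank-one approximation of the densest-$k$-subgraph problem (D$k$S) [20]. When the edges are confidential, $v$ has to be estimated under edge differential privacy (edge-DP).

**Differential privacy:** Khayatian, Vullikanti and Konar [16] bound the local sensitivity of $v$ by its two largest entries divided by the eigen-gap. Their Propose-Test-Release mechanism checks that the input is far from every unstable graph. If the check fails, it gives no answer. Otherwise it adds noise whose norm is at least of order

$$\frac{\sqrt n\,\|v\|_\infty}{\epsilon\,(\lambda_1-\lambda_2)}.\tag{1}$$

The sharpest general guarantee we know, due to d'Orsi and Novikov [7], is (1) up to logarithmic factors.

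In (1), all $n$ vertices pay for the most central vertex, because any of them could acquire an edge to it. Yet in a sparse network most vertices have no such edge. This suggests reversing the test of [16]. Rather than certifying that no bad graph is nearby, *can we always answer exactly for some nearby network, so that each vertex pays only for the neighbours it has?*

**Contributions:** We answer this question affirmatively. Write $g=\lambda_1-\lambda_2$ and $\kappa=\lambda_1/g$.

**(1)** We give an $\epsilon$-edge-DP algorithm that is *backward stable* on every graph (Theorems 2 and 3). Its output is the Perron vector of a matrix $A-F+E$. Here $0\le F\le A$ has row sums at most $L=O(\epsilon^{-1}\log^5n)$, and $E\ge0$ can be made polynomially small. No assumption is made on the gap, the degrees or the coherence. In this guarantee $L$ must be $\Omega(\epsilon^{-1}\log n)$ (Proposition 3).

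**(2)** We prove a perturbation theorem for such matrices (Theorem 1). It bounds the error by $19H_L/g$ (Theorem 4). Here $H_L$ is the $\ell_2$ norm of the vector that records, at each vertex, the sum of the $L$ largest entries of $v$ among its neighbours. This is never worse than (1) by more than $O(\log^5n)$, and it can be better by a polynomial factor (Proposition 2).

**(3)** We show that this quantity is intrinsic to the problem. Take any graph with $H_q\le g/100$, where $q=\lfloor1/\epsilon\rfloor$, and let each vertex delete up to $q$ of its edges. The minimax error over the resulting graphs is $H_q/g$, up to a polynomial in $\kappa$ and $\log n$ (Theorem 5). The lower bound also holds for approximate DP.

The results are theoretical. We have not optimized the logarithmic factors, and we report no experiments.

## 2 Related Work

**Private principal components:** The private power method of Hardt and Roth [13] and Hardt and Price [12] adds noise that grows as the square root of the number of iterations. In our method the dependence is polylogarithmic. For a symmetric matrix, d'Orsi and Novikov [7] obtain sine error

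$$O\Big(\sqrt{n\|v\|_\infty^2+\log(1/\delta)}\,\sqrt{\log(1/\delta)}\big/(\epsilon g)\Big)$$

under $(\epsilon,\delta)$-DP. Their result covers signed matrices and higher rank, whereas ours relies on nonnegativity. Nguyen, Ene and Nguyen [19] and Le et al. [17] give coherence-adaptive methods under row privacy. The method of [19] filters out the most influential rows at each iteration, using one global threshold.

**Differential privacy for graphs:** Fan et al. [9] approximate the graph in spectral norm, with error $\tilde O((nd_{\max})^{1/4}/\sqrt\epsilon+1/\epsilon)$ and with refinements for some degrees. Dividing by $g$ gives an eigenvector bound. All of these spectral bounds are at least of order $\sqrt{d_{\max}/\epsilon}$, while $H_L=\tilde O(\sqrt{d_{\max}/\epsilon})$. Betzer, Suppakitpaisarn and Hillebrand [4] use clipping to release Katz centralities in the local model.

**Techniques:** We use the binary tree mechanism [5, 8]. Farhadi, Hajiaghayi and Shi [11] and Henzinger, Sricharan and Zhu [14] used such counters to track degrees during peeling. Our product routine extends that idea to real vectors with entries of many scales.

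Estimating one sum with error comparable to its largest terms is a known approach [2, 10, 15]. Instance optimality in the local minimax sense appears in [3], and deletion-based versions appear in [6, 10]. Our lower bound is of Assouad type, as in [1]. Iterating between a subsolution and a supersolution is classical; see [18] for monotone homogeneous maps. Splitting a vector at its median comes from the proof of Cheeger's inequality.

## 3 Preliminaries

**Differential privacy on graphs:** Graphs are simple and undirected, with a public set of $n\ge2$ vertices and $m$ edges. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-edge-DP if

$$\Pr[\mathcal A(G)\in O]\le e^\epsilon\Pr[\mathcal A(G')\in O]+\delta$$

for all events $O$ and all $G,G'$ that differ in one edge. We write $\epsilon$-edge-DP when $\delta=0$, and we assume $0<\epsilon\le1$.

**Principal components:** The adjacency matrix $A$ has eigenvalues $\lambda=\lambda_1\ge\dots\ge\lambda_n$. The gap $g=\lambda_1-\lambda_2$ is at least the gap in absolute values used in [16], and it is positive for connected bipartite graphs. If $g>0$, there is a unique nonnegative unit vector $v$ with $Av=\lambda v$. In that case $\lambda\ge1$ and $\kappa=\lambda/g\ge1/2$.

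Inequalities, minima, maxima and positive parts of vectors are taken entrywise. The norm $\|\cdot\|$ is Euclidean, and $\tilde O$ hides powers of $\log n$.

**Trimmed products:** For $L>0$, let $\mathcal F_L$ be the set of matrices $F$ with $0\le F\le A$ and row sums at most $L$. These matrices need not be symmetric. For $x\ge0$ define

$$(M_Lx)_i=\max_{F\in\mathcal F_L}(Fx)_i=\min_{\theta\ge0}\Big\{L\theta+\sum_{j\sim i}(x_j-\theta)_+\Big\},\qquad \Phi_Lx=Ax-M_Lx.\tag{2}$$

The second equality is linear programming duality. The minimum is attained at $0$ or at some $x_j$.

For integer $L$, $(M_Lx)_i$ sums the $L$ largest values among the neighbours of $i$, and $(\Phi_Lx)_i$ sums the rest. Since $\Phi_Lx=\min_F(A-F)x$, both maps are order-preserving and positively homogeneous. Moreover $M_L$ is subadditive, it increases with $L$, and $M_Lx\le Ax$.

## 4 Analyzing the neighbourhood sensitivity of principal components

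**Definition 1.** The *neighbourhood sensitivity* of a graph with $g>0$ is $H_L=\|M_Lv\|$.

**Proposition 1.** *For $1\le q\le L$,*

$$\tfrac12\min\{L,\lambda\}\le H_L\le\min\Big\{\tfrac LqH_q,\ L\sqrt n\,\|v\|_\infty,\ \sqrt{Ld_{\max}}\Big\},\qquad \|v\|_\infty^2\le H_1/\lambda .$$

*Proof.* See Appendix B.

The Davis–Kahan theorem, which underlies [16], does not suit perturbations $F\in\mathcal F_L$. They are not symmetric, and their norm can be as large as $\sqrt{d_{\max}}$ even for $L=1$, which may exceed $g$. Positivity gives a substitute with no condition on the norm of $F$.

**Theorem 1.** *Let $g>0$. Suppose that a unit vector $x>0$ and a number $\mu$ satisfy*

$$\Phi_Lx\le\mu x\le Ax+e$$

*for some vector $e$ with $\|e\|\le s$. Then $\|x-v\|\le(10H_L+4s)/g$.*

*Proof.* See Appendix C.

A single hub is enough to separate $H_L$ from both the coherence and the maximum degree.

**Proposition 2.** *Let $d$ be a large multiple of $10$. Let $X$ be a $d$-regular graph on $d^4$ vertices with $\lambda_2(X)\le d/4$. Add one vertex and join it to $d^2/100$ vertices of $X$. The resulting graph has $g=\Theta(d)$, $\kappa=O(1)$, and*

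$$H_1\le2,\qquad \sqrt n\,\|v\|_\infty\ge d/200,\qquad \sqrt{d_{\max}}\ge d/10 .$$

*Proof.* See Appendix B.

On this graph, (1) and the bounds derived from [9] are $\Omega(1)$. In contrast, $H_L/g=O(Ln^{-1/4})$.

## 5 The Monotone Power Mechanism

**Overview of Algorithm 1:** By Theorem 1, it suffices to find $x$ and $\mu$ with $\Phi_Lx\le\mu x\lesssim Ax$. We use a power iteration whose iterates can only decrease. Each entry then has bounded total variation, so a long run costs little privacy.

*Phase I* finds a value $\mu$ together with two vectors, one satisfying each inequality. *Phase II* iterates between these two vectors and obtains one that satisfies both.

**• Parameters:** Let $\beta$ be the largest power of two not exceeding $1/(10n^5)$, and let $R=2\log_2(1/\beta)$. The user chooses a power of two $T\ge3R$. Set

$$D=1+\log_2T,\qquad \alpha=2^{R/T},\qquad \eta=3R/T,\qquad \sigma=2D^2(R+1)/\epsilon,$$

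$$K=2\sigma\big(D+\ln(2n^3(R+1)TD)\big),\qquad L=4K(D+R).$$

Then $\alpha^T=\beta^{-2}$ and $\alpha^3\le1+\eta\le2$. For $T\le n^{O(1)}$ we have $L=O(\epsilon^{-1}\log^5n)$.

**• Private products along a decreasing sequence:** Let $\mathbf 1\ge x^0\ge\dots\ge x^{T-1}\ge\beta^2\mathbf 1$ be public vectors, chosen adaptively. Cut $[0,1]$ into layers at the points $b_0=0$ and $b_r=2^{r-1}\beta^2$ for $1\le r\le R+1$. For $0\le r\le R$ put

$$a_r=b_{r+1}-b_r,\qquad p_r(\xi)=\min\{1,(\xi-b_r)_+/a_r\},\qquad c^t_{i,r}=\sum_{j\sim i}p_r(x^t_j).$$

Then $(Ax^t)_i=\sum_ra_rc^t_{i,r}$.

For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared. For each layer $r$, vertex $i$ publishes

- $c^0_{i,r}+\mathrm{Lap}(\sigma)$ at time $0$, and
- $c^t_{i,r}-c^{t^-}_{i,r}+\mathrm{Lap}(\sigma)$ at each time $t\ge1$.

All noise variables are independent. Adding the messages at times $t,t^-,(t^-)^-,\dots,0$ gives an estimate $\tilde c^t_{i,r}$ of $c^t_{i,r}$. The private product is

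$$y^t_i=\sum_{r=0}^Ra_r\,(\tilde c^t_{i,r}-K)_+.\tag{3}$$

Call a run *accurate* if $|\tilde c^t_{i,r}-c^t_{i,r}|\le K$ for all $t,i,r$.

**Lemma 1.** *In an accurate run, $\Phi_{4K}x^t\le y^t\le Ax^t$ for every $t$.*

*Proof.* See Appendix D.

So the noise has the same effect as ignoring at most $4K$ neighbours at each vertex.

**• Descent:** The routine $\mathsf{Descend}(\mu,\ell,w)$ takes $\mu>0$ and vectors with $\beta^2\mathbf 1\le\ell\le w\le\mathbf 1$. Using a fresh run of (3), it computes

$$x^0=w,\qquad x^{t+1}=\max\{\ell,\min\{x^t,y^t/\mu\}\}\quad(0\le t<T).$$

It returns $x^T$ and the average $\bar x=\sum_{t=0}^T\alpha^tx^t\big/\sum_{t=0}^T\alpha^t$.

**Lemma 2.** *In an accurate run the following hold.*

*(a) If $x^t_i<w_i$, then $(\Phi_{4K}x^t)_i\le\mu x^t_i$.*

*(b) If $\Phi_{4K}w\le\mu w$, then $\Phi_L\bar x\le\mu\bar x$.*

*(c) If $\mu\ell\le\gamma A\ell+\zeta\mathbf 1$ with $\gamma\ge1$ and $\zeta\ge0$, then $\mu\bar x\le\alpha\gamma A\bar x+(\zeta+\mu\beta^2)\mathbf 1$.*

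*Proof.* See Appendix D.

> **Algorithm 1: Monotone power mechanism**
>
> **Input:** $G$, $\epsilon$, $T$. Write $\mu_a=\beta\alpha^a$.
>
> 1. Set $\mathrm{lo}=0$, $\mathrm{hi}=T$ and $u=w=\mathbf 1$.
> 2. *Phase I.* While $\mathrm{hi}-\mathrm{lo}>1$:
>    - Set $a=(\mathrm{lo}+\mathrm{hi})/2$ and $(x^T,\bar x)=\mathsf{Descend}(\mu_a,\beta\mathbf 1,\mathbf 1)$.
>    - If $\|x^T\|_\infty<1$, set $\mathrm{hi}=a$ and $w=x^T$.
>    - Otherwise set $\mathrm{lo}=a$ and $u=\bar x$.
> 3. *Phase II.* Set $\mu=\mu_{\mathrm{hi}}$ and $(x^T,\bar x)=\mathsf{Descend}(\mu,\beta u,w)$.
>
> **Return:** $\hat v=\bar x/\|\bar x\|$ and $\mu$.

**• Privacy:** Each vertex computes its messages from its own adjacency list and from earlier messages. No trusted curator is needed.

**Theorem 2.** *The full transcript of Algorithm 1 is $\epsilon$-edge-DP. The algorithm uses $O((n+m)T\log T\log n)$ real arithmetic operations and noise samples.*

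*Proof.* See Appendix E.

**• Backward error:** The next theorem holds even when $g=0$.

**Theorem 3.** *For every graph, with probability at least $1-n^{-2}$, the output satisfies $\hat v>0$ and*

$$\Phi_L\hat v\ \le\ \mu\hat v\ \le\ (1+\eta)A\hat v+n^{-4}\mathbf 1.\tag{4}$$

*Consequently, there are $F\in\mathcal F_L$ and a matrix $E\ge0$ with row sums at most $2\eta\lambda+2n^{-3}$ such that*

$$(A-F+E)\,\hat v=\mu\hat v,$$

*and $\mu$ is the spectral radius of $A-F+E$.*

*Proof.* See Appendix E.

The matrices $F$ and $E$ are not released. Taking $T$ of order $n^4\log n$ makes the row sums of $E$ of order $n^{-3}$.

**• Forward error:**

**Theorem 4.** *Let $g>0$. With probability at least $1-n^{-2}$,*

$$\|\hat v-v\|\le\frac{10H_L+4\eta\lambda+4n^{-3}}{g}.$$

*If $\eta\lambda\le L$, the right side is at most $19H_L/g$.*

*Proof.* Apply Theorem 1 to (4) with $e=\eta A\hat v+n^{-4}\mathbf 1$. For the last claim, Proposition 1 gives $\eta\lambda\le\min\{L,\lambda\}\le2H_L$ and $4n^{-3}\le1/2\le H_L$. ∎

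**• Choosing $T$:** Any $T\ge3Rn$ ensures $\eta\lambda\le L$. Given a public bound $\Lambda\ge\lambda$, it is enough that $T\ge3R\max\{1,\epsilon\Lambda\}$. Since $\lambda$ has sensitivity one, a curator can obtain such a bound, with high probability, from the Laplace mechanism and half of the budget. The running time is then $\tilde O((n+m)(1+\epsilon\lambda))$. The gap is never estimated.

## 6 Lower Bounds

Let $q=\lfloor1/\epsilon\rfloor$. Let $\mathcal N(G)$ be the set of graphs obtained when each vertex selects at most $q$ of its edges and all selected edges are deleted. Define

$$\mathsf{Risk}(\mathcal A,G)=\max_{G'\in\mathcal N(G)}\Big(\mathbb E\,\|\mathcal A(G')-v(G')\|^2\Big)^{1/2}.$$

**Theorem 5.** *There are absolute constants $c,C>0$ such that the following holds for every graph $G$ with $g>0$ and $H_q\le g/100$.*

*(a) Every graph in $\mathcal N(G)$ has gap at least $g/3$. Algorithm 1, with $T$ the least power of two that is at least $3Rn$, has*

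$$\mathsf{Risk}\le C\,\kappa\log^5n\cdot\frac{H_q}{g}.$$

*(b) Every $(\epsilon,\delta)$-edge-DP algorithm with $\delta\le\epsilon/200$, even one designed for this $G$, has*

$$\mathsf{Risk}\ge\frac{c}{\kappa^{3/2}\sqrt{\log n}}\cdot\frac{H_q}{g}.$$

*Proof.* See Appendix F.

Thus one algorithm is optimal up to logarithmic factors around all such graphs with $\kappa\le\operatorname{polylog}n$. Part (b) also holds when error is measured up to sign, because replacing an estimate by its entrywise absolute value cannot increase its distance to $\pm v(G')$.

The amount of trimming in Theorem 3 is also optimal up to logarithmic factors.

**Proposition 3.** *Let $n\ge300$ be even, let $L\le n/100$ be an integer, and let $\eta\le1$. Suppose that on every graph an $\epsilon$-edge-DP algorithm outputs, with probability at least $1/2$, a positive unit vector $\hat v$ and a number $\mu$ satisfying (4). Then $L+1\ge\epsilon^{-1}\ln(n/4)$.*

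*Proof.* See Appendix G.

## 7 Applications

The two applications studied empirically in [16] inherit utility guarantees by post-processing. Let $\hat S$ index the $k$ largest entries of $\hat v$, and write $v(S)=\sum_{i\in S}v_i$. Assume $\eta\lambda\le L$ and that the event of Theorem 4 holds. Put $\Delta=19H_L/g$.

**• (A1) Private top-$k$ eigenscores:** For every $k$-set $S$ we have $\hat v(S)\le\hat v(\hat S)$. Therefore

$$v(S)-v(\hat S)\le\langle v-\hat v,\mathbf 1_S-\mathbf 1_{\hat S}\rangle\le\sqrt{2k}\,\Delta.$$

**• (A2) Private D$k$S:** Let $\bar d(S)=\mathbf 1_S^\top A\mathbf 1_S/k$ be the average induced degree, and let $\rho=\max\{|\lambda_2|,|\lambda_n|\}$. Then $|\bar d(S)-\lambda v(S)^2/k|\le\rho$. For $0<\gamma<1$, (A1) implies $(1-\gamma)v(S)^2\le v(\hat S)^2+2k\Delta^2/\gamma$. Hence

$$\bar d(\hat S)\ge(1-\gamma)\max_{|S|=k}\bar d(S)-2\rho-\frac{2\lambda\Delta^2}{\gamma}.$$

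The loss $2\rho$ already occurs in the non-private rank-one guarantee [20]. Both bounds hold for all $k$ at once.

## 8 Conclusions

For every graph, the exact principal component of a nearby weighted, directed network can be released privately. The resulting error depends on the scores that each vertex sees among its own neighbours, and this dependence cannot be avoided. The optimal power of $\log n$ remains open, as does the exact instance-wise rate when $\kappa$ is large.

## References

[1] J. Acharya, Z. Sun, H. Zhang. Differentially private Assouad, Fano, and Le Cam. ALT 2021.

[2] K. Amin, A. Kulesza, A. Muñoz Medina, S. Vassilvitskii. Bounding user contributions: a bias-variance trade-off in differential privacy. ICML 2019.

[3] H. Asi, J. Duchi. Near instance-optimality in differential privacy. 2020.

[4] L. Betzer, V. Suppakitpaisarn, Q. Hillebrand. Publishing number of walks and Katz centrality under local differential privacy. UAI 2024.

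[5] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.

[6] T. Dick, A. Kulesza, Z. Sun, A. T. Suresh. Subset-based instance optimality in private estimation. ICML 2023.

[7] T. d'Orsi, G. Novikov. Tight differentially private PCA via matrix coherence. arXiv:2510.26679.

[8] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.

[9] C. Fan, J. Liu, P. Peng, H. Xu, Z. Zou. Private approximation of graph spectra and cuts via spectral amplifiers. arXiv:2607.18846.

[10] J. Fang, W. Dong, K. Yi. Shifted inverse: a general mechanism for monotonic functions under user differential privacy. CCS 2022.

[11] A. Farhadi, M. Hajiaghayi, E. Shi. Differentially private densest subgraph. AISTATS 2022.

[12] M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. NeurIPS 2014.

[13] M. Hardt, A. Roth. Beyond worst-case analysis in private singular vector computation. STOC 2013.

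[14] M. Henzinger, A. R. Sricharan, L. Zhu. Tighter bounds for local differentially private core decomposition and densest subgraph. 2024.

[15] Z. Huang, Y. Liang, K. Yi. Instance-optimal mean estimation under differential privacy. NeurIPS 2021.

[16] A. Khayatian, A. Vullikanti, A. Konar. Differentially private and scalable estimation of the network principal component. arXiv:2505.03858.

[17] D. V. Le, T. D. Nguyen, A. Ene, H. L. Nguyen. Differentially private preconditioned power iteration method for principal component analysis that adapts to the coherence. arXiv:2610.36691.

[18] B. Lemmens, R. Nussbaum. *Nonlinear Perron–Frobenius Theory.* Cambridge University Press, 2012.

[19] T. D. Nguyen, A. Ene, H. L. Nguyen. Adaptive power iteration method for differentially private PCA. arXiv:2602.11454.

[20] D. Papailiopoulos, I. Mitliagkas, A. Dimakis, C. Caramanis. Finding dense subgraphs via low-rank bilinear optimization. ICML 2014.

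## Appendix A: Supporting Lemmata

Assume $g>0$. Put $Q(y)=y^\top(\lambda I-A)y$, so that $Q(y)\ge g(\|y\|^2-\langle v,y\rangle^2)$. Call a vertex set $U$ *light* if $\sum_{i\in U}v_i^2\le1/2$.

A *median* of a vector $x\ge0$ is a median $c$ of the ratios $x_i/v_i$ under the probability weights $v_i^2$. Both $\{x>cv\}$ and $\{x<cv\}$ are then light.

**Lemma 3.** *(a) If $y$ has light support, then $Q(y)\ge g\|y\|^2/2$.*

*(b) Let $x\ge0$ be a unit vector with median $c$. Then $c\le\sqrt2$. If $(\lambda I-A)x\le f$, then $\|(x-cv)_+\|\le2\|f\|/g$.*

*Proof.* (a) Cauchy–Schwarz on the support of $y$ gives $\langle v,y\rangle^2\le\|y\|^2/2$.

(b) The set $\{x\ge cv\}$ has weight at least $1/2$, so $1\ge c^2/2$. Put $y=(x-cv)_+$ and $y'=(cv-x)_+$. These vectors have disjoint supports, and $(\lambda I-A)v=0$. Hence

$$\|f\|\,\|y\|\ge y^\top(\lambda I-A)(y-y')=Q(y)+y^\top Ay'\ge g\|y\|^2/2.\qquad∎$$

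Subadditivity bounds $M_L$ of a sum from above. For a decreasing sequence there is also a bound in the other direction.

**Lemma 4.** *Let $x^0\ge\dots\ge x^T\ge0$, let $\omega_t>0$, and put $W_t=\omega_0+\dots+\omega_t$. If $L\ge L_0(1+\ln(W_T/W_0))$, then*

$$\sum_t\omega_tM_{L_0}x^t\le M_L\Big(\sum_t\omega_tx^t\Big).$$

*Proof.* Fix $\theta\ge0$ and put $\theta_t=\theta/W_t$. We claim that every nonincreasing sequence $\xi_t\ge0$ satisfies

$$\sum_t\omega_t(\xi_t-\theta_t)_+\le\Big(\sum_t\omega_t\xi_t-\theta\Big)_+.$$

This is clear if the left side is zero. Otherwise $\xi_\tau>\theta_\tau$ for some $\tau$. Then $\min\{\xi_t,\theta_t\}\ge\theta_\tau$ for all $t\le\tau$, so $\sum_t\omega_t\min\{\xi_t,\theta_t\}\ge\theta$. The claim follows from $(\xi_t-\theta_t)_+=\xi_t-\min\{\xi_t,\theta_t\}$.

Also $\omega_t/W_t\le\ln(W_t/W_{t-1})$ for $t\ge1$, so $L_0\sum_t\omega_t\theta_t\le L\theta$. Using $\theta_t$ in (2) for each $x^t$ gives

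$$\sum_t\omega_t(M_{L_0}x^t)_i\le L\theta+\sum_{j\sim i}\Big(\sum_t\omega_tx^t_j-\theta\Big)_+.$$

Now minimize over $\theta$. ∎

## Appendix B: Proofs of Propositions 1 and 2

**Proposition 1.** The first upper bound holds because $F\in\mathcal F_L$ implies $(q/L)F\in\mathcal F_q$. The second follows from $(M_Lv)_i\le L\|v\|_\infty$. For the third, Cauchy–Schwarz gives $(M_Lv)_i^2\le L\sum_{j\sim i}v_j^2$, and we sum over $i$.

For the lower bound, set $F_{ij}=A_{ij}\min\{1,Lv_j/(\lambda v_i)\}$ if $v_i>0$, and $F_{ij}=0$ otherwise. The equation $Av=\lambda v$ shows that $F\in\mathcal F_L$. On each edge with $v_j\ge v_i>0$ we have $F_{ij}\ge\min\{1,L/\lambda\}$. The products $v_iv_j$ sum to $\lambda/2$ over the edges. Therefore $H_L\ge v^\top Fv\ge\frac12\min\{\lambda,L\}$.

Finally, $\lambda v_i^2=\sum_{j\sim i}v_jv_i\le\sum_jv_j(M_1v)_j\le H_1$. ∎

**Proposition 2.** Call the new vertex $0$. The added star has norm $d/10$, so $d\le\lambda\le1.1d$ and $\lambda_2\le0.35d$. This gives the claims on $g$ and $\kappa$. The claim on $d_{\max}$ is immediate.

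Let $w$ equal $d^{-2}$ on $X$ and $1/(100d)$ at vertex $0$. The vector $(A-dI)w$ equals $1/(100d)$ on the neighbours of $0$ and vanishes elsewhere, so its norm is $10^{-3}$.

Write $w=av+w'$ with $w'\perp v$. Then $\|w'\|\le10^{-3}/(0.65d)=1/(650d)$, and $0.99\le a\le1.01$. It follows that

$$v_0\ge\frac{w_0-\|w'\|}{a}\ge\frac1{200d},$$

and so $\sqrt n\,\|v\|_\infty\ge d/200$.

Lastly, $\|M_1w\|^2\le(d^4+1)/d^4+10^{-6}$ and $aM_1v\le M_1w+A|w'|$. These give $H_1\le2$. ∎

## Appendix C: Proof of Theorem 1

Write $H=H_L$ and $h=M_Lv$. Since $\|x-v\|\le\sqrt2$, we may assume $g>3H$. Taking the inner product of $\mu x\le Ax+e$ with $x$ gives $\mu\le\lambda+s$.

**Step 1: truncation.** For $c>0$, put $z=\min\{x,cv\}$ and $y=cv-z$. If $y_i>0$, then $z_i=x_i$. At such a vertex, monotonicity gives

$$(Az)_i=(\Phi_Lz)_i+(M_Lz)_i\le(\Phi_Lx)_i+ch_i\le\mu z_i+ch_i .$$

Since $(\lambda I-A)y=(A-\lambda I)z$, we obtain

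$$Q(y)\le cH\|y\|+(\mu-\lambda)\langle z,y\rangle.\tag{5}$$

**Step 2: the eigenvalue.** The number $\langle v,y\rangle/c=\langle v,(v-x/c)_+\rangle$ is continuous in $c$. It vanishes for small $c$ because $x>0$, and it tends to $1$ as $c\to\infty$. Choose $c$ so that it equals $1/2$.

Then $y/c=v/2+p$ and $z/c=v/2-p$ for some $p\perp v$. Hence $\langle z,y\rangle/c^2=1/4-\|p\|^2$. This is nonnegative, so $\|y\|/c\le1/\sqrt2$. Dividing (5) by $c^2$ gives

$$g\|p\|^2+(\lambda-\mu)\big(\tfrac14-\|p\|^2\big)\le H/\sqrt2 .$$

The left side is at least $\frac14\min\{g,\lambda-\mu\}$. As $g>3H$, we conclude that $\lambda-\mu\le3H$.

**Step 3: the eigenvector.** Now let $c$ be a median of $x$, so $0<c\le\sqrt2$. By Step 2,

$$(\lambda I-A)x\le(\lambda-\mu)x+e\le3Hx+e.$$

Lemma 3(b) then gives $\|(x-cv)_+\|\le2(3H+s)/g$.

The vector $y=(cv-x)_+$ has light support. Moreover $\|z\|\le1$ and $\mu-\lambda\le s$. So (5) and Lemma 3(a) give $\|y\|\le2(\sqrt2H+s)/g$.

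The two parts are orthogonal, and therefore $\|x-cv\|\le2(\sqrt{11}H+\sqrt2s)/g$. Since $\langle x,v\rangle\ge0$,

$$\|x-v\|\le\sqrt2\sin\angle(x,v)\le\sqrt2\,\|x-cv\|\le(10H+4s)/g.\qquad∎$$

## Appendix D: Proofs of Lemmas 1 and 2

**Lemma 1.** Fix $t$ and $i$, and drop them from the notation. Accuracy gives $0\le c_r-(\tilde c_r-K)_+\le\min\{c_r,2K\}$. Therefore

$$0\le(Ax)_i-y_i\le\sum_ra_r\min\{c_r,2K\}.$$

Let $\theta$ attain the minimum in (2) for $M_{4K}$. We can choose it so that $\theta=0$ or $\theta\ge\beta^2=b_1$.

The layers with $b_r<\theta$ have total width at most $2\theta$, so they contribute at most $4K\theta$. The other layers contribute at most

$$\sum_{j\sim i}\ \sum_{r:\,b_r\ge\theta}a_rp_r(x_j)\le\sum_{j\sim i}(x_j-\theta)_+.$$

The total is at most $(M_{4K}x)_i$. ∎

**Lemma 2.** (a) Let $\tau<t$ be the last step with $x^{\tau+1}_i<x^\tau_i$. By Lemma 1 and monotonicity,

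$$\mu x^t_i=\mu x_i^{\tau+1}\ge y_i^\tau\ge(\Phi_{4K}x^\tau)_i\ge(\Phi_{4K}x^t)_i .$$

(b) If $x^t_i=w_i$, then $(\Phi_{4K}x^t)_i\le(\Phi_{4K}w)_i\le\mu x^t_i$. Together with (a), this gives $\Phi_{4K}x^t\le\mu x^t$ for all $t$.

Let $W=\sum_{t=0}^T\alpha^t$. Then $\beta^{-2}\le W\le2^{D+R}$, and so $1+\ln W\le D+R$. Lemma 4 with $\omega_t=\alpha^t$ and $L_0=4K$ gives

$$W\Phi_L\bar x\le\sum_t\alpha^t\Phi_{4K}x^t\le\mu W\bar x.$$

(c) Since $\ell\le x^t$ and $y^t\le Ax^t$,

$$\mu x^{t+1}\le\max\{\mu\ell,y^t\}\le\gamma Ax^t+\zeta\mathbf 1.$$

Multiply by $\alpha^{t+1}$, sum over $t<T$, and add $\mu x^0\le\mu\mathbf 1$. The result is

$$\mu W\bar x\le\alpha\gamma WA\bar x+(\zeta W+\mu)\mathbf 1.$$

Divide by $W\ge\beta^{-2}$. ∎

## Appendix E: Proofs of Theorems 2 and 3

**Theorem 2.** The algorithm makes $\log_2T+1=D$ runs. Fix any transcript. It determines all iterates, independently of the graph. By construction, the iterates of each run decrease within $[\beta^2,1]^n$, whether or not the run is accurate. The density of the transcript is a product of Laplace densities centred at the noiseless messages.

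Changing the edge $ij$ changes only the centres at $i$ and $j$. For one run and one layer, the total change at $i$ is

$$p_r(x_j^0)+\sum_{t=1}^{T-1}\big|p_r(x^t_j)-p_r(x_j^{t^-})\big|.$$

Group the times $t\ge1$ by their lowest nonzero binary digit. There are $D-1$ groups, and within a group the intervals $[t^-,t]$ do not overlap. The sequence $p_r(x_j^t)$ is monotone in $[0,1]$, so each group contributes at most $1$. The displayed sum is therefore at most $D$.

Over both endpoints, all layers and all runs, the centres move by at most $2(R+1)D^2=\epsilon\sigma$ in $\ell_1$. So the ratio of densities is at most $e^\epsilon$.

Each of the $DT$ steps takes $O((n+m)R)$ operations. ∎

**Theorem 3.** Each error $\tilde c^t_{i,r}-c^t_{i,r}$ is the sum of a fixed set of at most $D$ independent $\mathrm{Lap}(\sigma)$ variables. Such a variable $Z$ has $\mathbb Ee^{Z/(2\sigma)}=4/3$. The error therefore exceeds $K$ in absolute value with probability at most $2(4/3)^De^{-K/(2\sigma)}$.

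There are $n(R+1)TD$ such errors. By the choice of $K$, all runs are accurate with probability at least $1-n^{-2}$. Assume that they are.

*Phase I.* We claim that the loop preserves $\beta\mathbf 1\le u,w\le\mathbf 1$, together with

$$\Phi_{4K}w\le\mu_{\mathrm{hi}}w,\qquad \|u\|_\infty=1,\qquad \mu_{\mathrm{lo}}\le n,\qquad \mu_{\mathrm{lo}}u\le\alpha Au+2n\beta\mathbf 1.\tag{6}$$

These hold initially, because $\mu_0=\beta$ and $\mu_T=1/\beta\ge n$.

If a run ends with $\|x^T\|_\infty<1$, then Lemma 2(a) applies at every vertex. This gives the condition on $w$.

Otherwise some coordinate $i$ equals $1$ throughout the run. Then $\|\bar x\|_\infty=1$, and $\mu_a\le y^0_i\le(A\mathbf 1)_i\le n$. Lemma 2(c) with $\gamma=1$ and $\zeta=n\beta$ gives the last condition in (6).

*Phase II.* Now $\mu=\alpha\mu_{\mathrm{lo}}\le2n$. The floor $\ell=\beta u$ satisfies $\beta^2\mathbf 1\le\ell\le w$. By (6), it also satisfies $\mu\ell\le\alpha^2A\ell+4n\beta^2\mathbf 1$. Parts (b) and (c) of Lemma 2 give

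$$\Phi_L\bar x\le\mu\bar x\le\alpha^3A\bar x+6n\beta^2\mathbf 1 .$$

Since $\bar x\ge\ell$, we have $\bar x>0$ and $\|\bar x\|\ge\beta$. Dividing by $\|\bar x\|$ and using $6n\beta\le n^{-4}$ proves (4).

*The matrices.* Put $r=\mu\hat v-A\hat v$. We build $F$ and $E$ row by row.

- If $r_i\le0$, then $-r_i\le(M_L\hat v)_i$. Scale down a maximizing row in (2) so that $(F\hat v)_i=-r_i$. Let row $i$ of $E$ be zero.
- If $r_i>0$, then $r_i\le\eta(A\hat v)_i+n^{-4}\le\eta\mu\hat v_i+n^{-4}$. Scale down row $i$ of $\eta\mu I+n^{-4}\mathbf 1\hat v^\top$ so that $(E\hat v)_i=r_i$. Let row $i$ of $F$ be zero.

The inner product of (4) with $\hat v$ gives $\mu\le2\lambda+n^{-3}$. This yields the bound on the row sums of $E$. Finally, a positive eigenvector of a nonnegative matrix belongs to its spectral radius. ∎

## Appendix F: Proof of Theorem 5

Write $H=H_q$ and $h=M_qv$. By Proposition 1, $H\ge1/2$.

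### F.1 Graphs in the neighbourhood

Let $G'\in\mathcal N(G)$, and mark its quantities with primes. We have $A-A'\le F+F^\top$ for some $F\in\mathcal F_q$. Hence $\lambda'\ge v^\top A'v\ge\lambda-2H$.

Let $v'$ be a nonnegative unit leading eigenvector of $A'$. Then $Q(v')\le\lambda-\lambda'\le2H$, so $\|v'-v\|^2\le4H/g$. Proposition 1 also gives $\|v\|_\infty^2\le H/\lambda\le1/50$. Thus

$$\|v'-v\|\le1/5,\qquad \|v'\|_\infty\le1/2.\tag{7}$$

Next let $u\perp v'$ be an eigenvector of $A'$ for $\lambda_2'$. If $u$ changes sign, consider its positive and negative parts. If it does not, consider $|u|$ and $v'$. In both cases we have two nonzero nonnegative vectors $y$ with disjoint supports, each satisfying

$$y^\top Ay\ge y^\top A'y\ge\lambda_2'\|y\|^2.$$

One of the two supports is light, so Lemma 3(a) gives $\lambda_2'\le\lambda-g/2$. Therefore $g'\ge g/2-2H\ge g/3$.

### F.2 The upper bound

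Let $c_0$ be a median of $v'$. Since $(\lambda I-A)v'\le2Hv'$, Lemma 3(b) gives $\|(v'-c_0v)_+\|\le4H/g$. Consequently

$$H_q'\le\|M_qv'\|\le c_0H+\|A(v'-c_0v)_+\|\le\sqrt2H+4\kappa H\le7\kappa H .$$

By Theorem 4 and Proposition 1, the mean squared error on $G'$ is at most

$$\big(19(L/q)H_q'/g'\big)^2+2n^{-2}.$$

Since $L/q=O(\log^5n)$ and $1/n\le4H/g$, part (a) follows.

### F.3 The lower bound

For each vertex $i$, fix a set $P_i$ of at most $q$ neighbours with $v(P_i)=h_i$. For a vertex set $S$, form $G_S\in\mathcal N(G)$ by deleting the edges from each $i\in S$ to $P_i$. Denote its adjacency matrix, leading eigenvalue and PC by $A_S$, $\lambda_S$ and $v^S$. Put

$$t=\lceil2\kappa\ln(100n^2)\rceil,\qquad p=\frac1{5(t+2)},$$

and let $S$ contain each vertex independently with probability $p$.

**Step 1: the sets $P_i$ keep much of their score.** Let $z=\min\{v,v^S\}$, and define

$$\phi_i(S)=\mathbf 1\{i\notin S\}\sum_{j\in P_i\setminus S}z_j\ \in[0,h_i].$$

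We show that $\mathbb E\|\phi\|^2\ge H^2/4$.

Put $B=(I+A/\lambda)/2$ and $B_S=(I+A_S/\lambda)/2$. We have $B_Sv\le v$ and $B_Sv^S\le v^S$, so $B_Sz\le z$. Therefore

$$z\ge B_S^tz\ge B_S^tv-B^t(v-z).$$

On $v^\perp$, the eigenvalues of $B$ lie in $[0,1-1/(2\kappa)]$. By (7), $\|v-z\|\le1/5$. Hence

$$B^t(v-z)\le\frac v5+\frac{\mathbf 1}{100n^2}.$$

Expand $(B^tv)_j$ as a sum over lazy walks of length $t$ from $j$. A given walk, together with a given vertex $i$, avoids $S$ with probability at least $1-(t+2)p=4/5$. When it does, the walk has the same weight under $B_S$ as under $B$. So

$$\mathbb E\big[\mathbf 1\{i,j\notin S\}(B_S^tv)_j\big]\ge\tfrac45v_j.$$

Summing over $j\in P_i$ gives $\mathbb E\phi_i\ge\frac35h_i-\frac1{100n}$. Since $H\ge1/2$, we get $\|\mathbb E\phi\|\ge H/2$. Jensen's inequality proves the claim.

**Step 2: an accurate estimate reveals whether $i\in S$.** For $x\in\mathbb R^n$, put $r_i(S,x)=|((A_S-\lambda_SI)x)_i|$. Then

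$$\sum_ir_i(S,x)^2\le4\lambda^2\|x-v^S\|^2.\tag{8}$$

Let $i\notin S$ and $S'=S\cup\{i\}$. Let $a$ be the sum of $v_j^S$ over the edges $ij$ that lie in $G_S$ but not in $G_{S'}$. Then $a\ge\phi_i(S)$.

The Rayleigh quotient of $v^S$ gives $\lambda_S-\lambda_{S'}\le2v_i^Sa$. By (7),

$$\big((A_{S'}-\lambda_{S'}I)v^S\big)_i=(\lambda_S-\lambda_{S'})v_i^S-a\le-a/2 .$$

Put $f=(A+\lambda I)|x-v^S|$, so that $\|f\|\le2\lambda\|x-v^S\|$. The last display gives $r_i(S',x)\ge\phi_i(S)/2-f_i$. Since also $\phi_i(S)\le h_i$,

$$\psi_{i,S}(x):=\min\{r_i(S',x),h_i\}^2\ \ge\ \phi_i(S)^2/8-f_i^2 .\tag{9}$$

**Step 3: privacy.** Let $\mathcal R=\mathbb E\|\mathcal A(G_S)-v^S\|^2$, where the expectation is over both $S$ and $\mathcal A$. Let

$$\Psi=\sum_i\sum_{S\not\ni i}\Pr(S)\,\mathbb E\,\psi_{i,S}(\mathcal A(G_S)).$$

By (9) and Step 1, $\Psi\ge H^2/32-4\lambda^2\mathcal R$.

The graphs $G_S$ and $G_{S'}$ differ in at most $q\le1/\epsilon$ edges, and $0\le\psi_{i,S}\le h_i^2$. Group privacy therefore gives

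$$\mathbb E\,\psi_{i,S}(\mathcal A(G_S))\le\mathrm e\;\mathbb E\,r_i(S',\mathcal A(G_{S'}))^2+\mathrm e\,q\delta h_i^2 .$$

We have $\Pr(S)\le\Pr(S')/p$ and $\mathrm eq\delta\le1/64$. Summing and applying (8),

$$\Psi\le\frac{4\mathrm e\lambda^2}{p}\mathcal R+\frac{H^2}{64}.$$

The two bounds on $\Psi$ give

$$\frac{H^2}{64}\le4\lambda^2\Big(1+\frac{\mathrm e}p\Big)\mathcal R\le\frac{12\lambda^2}{p}\mathcal R.$$

Hence $\mathsf{Risk}^2\ge\mathcal R\ge pH^2/(768\lambda^2)$. Since $1/p=O(\kappa\log n)$ and $\lambda=\kappa g$, part (b) follows. ∎

## Appendix G: Proof of Proposition 3

Let $G_0$ consist of a clique $U$ on $n/2$ vertices and $n/2$ isolated vertices. For $i\notin U$, form $G_i$ by joining $i$ to $L+1$ vertices of $U$. Suppose that a positive unit vector $x$ and a number $\mu$ satisfy (4) on $G_i$. We show that $x$ identifies $i$.

At the vertex of $U$ where $x$ is smallest, the left inequality gives $\mu\ge n/2-1-L\ge n/3$. The right inequality gives $\mu\le2\lambda+1\le2n$. It also gives $x_j\le3n^{-5}$ at every isolated vertex $j$.

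Put $\xi=\|x\|_\infty\ge n^{-1/2}$ and $\Sigma=\sum_{j\in U\cup\{i\}}x_j$. At a vertex where $x$ is largest, the right inequality gives $n\xi/3\le2\Sigma+n^{-4}$. So $\Sigma\ge n\xi/7$.

For each $j\in U$, the left inequality now gives

$$\mu x_j\ge\Sigma-(L+2)\xi\ge n\xi/8,$$

and hence $x_j\ge\xi/16$. Vertex $i$ keeps one neighbour after trimming, so $x_i\ge\xi/(32n)>3n^{-5}$. Thus $i$ is the unique maximizer of $x$ outside $U$.

The $n/2$ events "$i$ is the unique maximizer outside $U$" are disjoint. By group privacy, each has probability at least $e^{-\epsilon(L+1)}/2$ on input $G_0$. Therefore $(n/4)\,e^{-\epsilon(L+1)}\le1$. ∎
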